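# Fundamental Limits of Optimality Robustness in Koopman-Based Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman-based robust optimal control replaces a nonlinear plant by a lifted bilinear model with a proportional error bound, and minimizes the worst-case cost in the lifted space. This raises the question of whether richer dictionaries and better data can bring the guaranteed cost down to the true optimum. We answer it for smooth control-affine plants with a hyperbolic equilibrium and a compact forward-invariant state space, when the error bound has any fixed positive safety margin.

At the analysis level, we prove that twice differentiable certificates can drive the ratio of guaranteed to optimal cost near the equilibrium to one if and only if the uncontrolled plant is asymptotically stable on the whole state space. Otherwise the ratio exceeds one by a constant that is independent of the dictionary, its dimension and the data. For the exact, possibly nonsmooth min-max value, the criterion is different. Among dictionaries of bounded distortion, and with a nonzero input matrix at the equilibrium, local stability of the uncontrolled plant is necessary and sufficient.

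At the design level, we show that if a smooth exponentially stabilizing feedback is applied before lifting, suitable models make the min-max value asymptotically optimal, uniformly on the state space.

**Keywords:** Data-driven control theory, Koopman operator, nonlinear systems, robust optimal control, performance limitations.

## 1. Introduction

The Koopman operator represents a control-affine nonlinear system by a bilinear one in a space of observables [1]. With a finite dictionary and finite data this representation has an error, which is commonly bounded in proportion to the state and the input [2, 3]. A robust design treats every error within the bound as possible. This route has produced stabilizing feedback laws [2]. Recently, Lin et al. [4] used it to formulate a min-max optimal controller and to estimate its optimality deviation; see also [5, 6].

Three ingredients of such a design can be improved.

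- *The dictionary* can be enlarged, rescaled or learned.
- *The data* can be made more plentiful and less noisy.
- *The controller* can be computed from a more accurate solution of the Hamilton-Jacobi-Isaacs (HJI) equation.

Conservatism is expected to disappear as the model becomes exact; see, e.g., [7]. The estimates in [4–6] do not settle this. They multiply the error coefficients by the gradient of a value function, and this gradient may grow as the dictionary is enlarged.

Several obstructions are known for exact representations. Brunton et al. [8] gave an example in which lifting creates an uncontrollable unstable mode. Shang et al. [9] characterized stabilizability of exact linear embeddings. Liu et al. [10] showed that multiple limit sets obstruct continuous one-to-one linear immersions. The existence of quadratic control Lyapunov functions for a given bilinear model is studied in [11]. These results do not bound the best guaranteed cost over all approximate models.

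On the positive side, performance bounds are available on finite horizons [12], for designs that return to the original coordinates [13], and for designs based on closed-loop generators [14]. They do not address the infinite-horizon min-max problem in the lifted space.

This paper determines when that problem can be asymptotically optimal. The contributions follow two lines.

- *Robustness analysis.* Suppose the uncontrolled plant is nonlinear on its unstable manifold, or has a hyperbolic origin and another compact invariant set. Then every twice differentiable certificate, for every model with a fixed positive safety margin, has a relative optimality gap bounded away from zero (**Theorem 1**). In the unstable case the gap persists for the exact min-max value and all causal controllers, provided the dictionaries have bounded distortion (**Theorem 2**).
- *Controller design.* If the vector field being lifted is exponentially stable on the state space, possibly after a preliminary feedback, suitable models close the gap uniformly (**Theorem 3**). For a locally stable plant with nonzero input matrix, the exact min-max value can close the local gap even when smooth certificates cannot (**Theorem 4**). These results combine into two necessary and sufficient conditions (**Corollary 1**).

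The lower bounds concern the guaranteed cost, for designs that must be robust at all small lifted states. They are exhibited near the equilibrium, in a neighborhood that may depend on the model. They do not bound the cost realized on the true plant. The upper bounds are existence results, whose models are constructed from the plant.

Section 2 fixes the setting. Sections 3 and 4 prove the lower bounds. Section 5 gives the constructions and the classification. Section 6 presents examples, and Section 7 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|v\|_Q^2=v^\top Qv$, and $\|\cdot\|_p$ is the $L^p$ norm in time. We write $M^+$ for the pseudoinverse, $\hat v$ for the Laplace transform and $\mathcal L_f$ for the Lie derivative. Unless stated otherwise, $K$ is a positive constant that may change between lines and depends on the plant, the state space and the weights, but never on the lifted model.

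## 2. Preliminaries

Consider the plant and cost
$$\dot x=f(x)+g(x)u,\qquad J=\int_0^\infty l(x,u)\,dt,\qquad l(x,u)=\tfrac12\big(\|x\|_Q^2+\|u\|_R^2\big).\tag{1}$$
We call $f$ the drift, and set $F=Df(0)$ and $G=g(0)$.

**Assumption 1.** The maps $f,g$ are smooth on $\mathbb R^n$, $f(0)=0$, $(F,G)$ is stabilizable, and $Q,R\succ0$. The state space $\mathbb X$ is a compact neighborhood of the origin.

This assumption is in force throughout. Let $V^*(x)$ be the infimum of $J$ over inputs that keep the state in $\mathbb X$. Define
$$\mathrm{Ric}(X)=F^\top X+XF+Q-XGR^{-1}G^\top X.$$
Let $P\succ0$ be the stabilizing solution of $\mathrm{Ric}(P)=0$, and let $F_c=F-GR^{-1}G^\top P$. It is classical [15] that
$$V^*(x)=\tfrac12x^\top Px+o(\|x\|^2).\tag{2}$$

**Definition 1.** A *lifted model* consists of a $C^1$ dictionary $\Psi:\mathbb X\to\mathbb R^N$ with $\Psi(0)=0$, a matrix $C$ with $C\Psi(x)=x$, and an uncertain system
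$$\dot z=Az+B(z)u+r,\qquad \|r\|\le c_1\|Wz\|+c_2\|u\|.\tag{3}$$
Here $B(z)=B_0+[B_1z\ \cdots\ B_mz]$, $c_1>0$, $c_2\ge0$, and $W$ is either $I$ or $C$. The model has *safety margin* $\sigma>0$ if its actual residual
$$r_\Psi(x,u)=D\Psi(x)(f(x)+g(x)u)-A\Psi(x)-B(\Psi(x))u$$
satisfies, for all $x\in\mathbb X$ and all $u$,
$$\|r_\Psi(x,u)\|\le c_0\|W\Psi(x)\|+c_2\|u\|,\qquad c_0=\frac{c_1}{1+\sigma}.\tag{4}$$

The choice $W=I$ is the bound of [2, 4], and $W=C$ is a bound proportional to $\|x\|$, as in [3]. Linear lifted models are included by taking $B_i=0$ for $i\ge1$. No assumption is made on how the model was identified. An exact model has every margin.

Put $T=D\Psi(0)$, so that $CT=I$, and let $L_0=\|WT\|$. Define
$$E_1=(TF-AT)(WT)^+W,\qquad E_2=TG-B_0,\qquad \tilde A=A+E_1.$$
Linearizing (4) at the origin gives
$$\|E_1z\|\le c_0\|Wz\|,\qquad \|E_2\|\le c_2,\qquad \tilde AT=TF.\tag{5}$$

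**Definition 2.** A *smooth certificate* is a function $V\ge0$, of class $C^2$ near $z=0$ and with $V(0)=0$, such that for all small $z$
$$\inf_u\ \max_{\|r\|\le c_1\|Wz\|+c_2\|u\|}\big\{\nabla V(z)^\top(Az+B(z)u+r)+l(Cz,u)\big\}\le0.\tag{6}$$

This class contains the $C^2$ solutions of the HJI equation in [4], and all quadratic or polynomial guaranteed-cost certificates for (3).

The min-max value itself need not be $C^2$, so we also define it directly, following [16]. Let $\mathcal R$ be the set of errors $r(t,z,u)$ that are measurable in $t$, uniformly Lipschitz in $(z,u)$, and bounded as in (3). Time dependence is allowed because (6) maximizes pointwise. A *causal controller* assigns an input to each $r\in\mathcal R$, such that errors agreeing up to a given time produce inputs agreeing up to that time. Every well-posed static or dynamic feedback is of this kind.

**Definition 3.** The *min-max value* $V_{ro}(z)$ is the infimum over causal controllers of $\sup_{r\in\mathcal R}\int_0^\infty l(Cz,u)\,dt$, along (3) started at $z$. The *local cost ratios* are
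$$\rho(V)=\limsup_{x\to0}\frac{V(\Psi(x))}{V^*(x)},\qquad \rho_{ro}=\rho(V_{ro}).$$

Two properties of the drift will obstruct optimality.

- **(U)** The drift has a trajectory $y:(-\infty,0]\to\mathbb X$ with $\|y(t)\|=O(e^{\lambda t})$ for some $\lambda>0$, and $f(y(t))\ne Fy(t)$ for some $t$.
- **(M)** $F$ is hyperbolic, i.e., has no imaginary eigenvalue, and $\mathbb X$ contains a nonempty compact invariant set of the drift that avoids the origin.

**Lemma 1.** *Let $F$ be hyperbolic and let $\mathbb X$ be forward invariant for the drift. If $F$ is not Hurwitz, then (U) holds. If $F$ is Hurwitz but the origin does not attract all of $\mathbb X$, then (M) holds.*

*Proof.* In the first case, a nonzero trajectory in the unstable manifold decays exponentially backward and stays in $\mathbb X$ forward. A hyperbolic linear system has no nonzero solution bounded on $\mathbb R$, so $f(y)\ne Fy$ somewhere. A time shift gives (U). In the second case, take the limit set of a trajectory that does not converge to the origin. ∎

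## 3. Approximation Error and Irreducible Optimality Deviation

The first result places no restriction on the dictionary.

**Theorem 1.** *Suppose (U) or (M) holds. There is $\gamma>0$, depending only on the plant, $\mathbb X$, $Q$ and $R$, such that every smooth certificate of every lifted model with margin $\sigma$ satisfies*
$$\rho(V)^3\,\big(\rho(V)-1\big)\ \ge\ \gamma\sigma^2.\tag{7}$$
*In particular, an exact model with $c_1>0$ has no smooth certificate.*

*Proof.* Let $\mathcal P=\nabla^2V(0)\succeq0$ and $X=T^\top\mathcal PT$. By (2), $\rho:=\rho(V)=\lambda_{\max}(P^{-1}X)$.

**Step 1: a nonnegative quadratic form.** In (6), use errors $r+E_2u$ with $\|r\|\le c_1\|Wz\|$, and minimize over $u$. Scaling $(z,r)$ to zero gives
$$2z^\top\mathcal P(Az+r)+\|Cz\|_Q^2-\|G^\top T^\top\mathcal Pz\|_{R^{-1}}^2\le0\quad\text{whenever }\|r\|\le c_1\|Wz\|.\tag{8}$$
The S-lemma [17] states that if a quadratic form $q_1$ is nonnegative wherever a quadratic form $q_0$ is, and $q_0>0$ somewhere, then $q_1-\tau q_0\ge0$ for some $\tau\ge0$. Hence, for all $(z,r)$,
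$$\mathcal Q(z,r):=\tau\big(\|r\|^2-c_1^2\|Wz\|^2\big)-2z^\top\mathcal P(Az+r)-\|Cz\|_Q^2+\|G^\top T^\top\mathcal Pz\|_{R^{-1}}^2\ge0.$$
Put $\Delta=c_1^2-c_0^2$. Evaluating at $(T\xi,E_1T\xi)$ and using (5), we obtain
$$0\le\mathcal Q(T\xi,E_1T\xi)+\tau\Delta\|WT\xi\|^2\le-\xi^\top\mathrm{Ric}(X)\xi.$$
Thus $\mathrm{Ric}(X)\preceq0$. The feedback $-R^{-1}G^\top X\xi$ therefore costs at most $\frac12\xi^\top X\xi$ on the linearized plant, so $P\preceq X\preceq\rho P$.

Let $\epsilon=\rho(\rho-1)$. Since $\mathrm{Ric}(P)=0$, we have $\|\mathrm{Ric}(X)\|\le K\epsilon$, and consequently
$$\mathcal Q(T\xi,E_1T\xi)\le K\epsilon\|\xi\|^2,\qquad \tau\Delta L_0^2\le K\epsilon.\tag{9}$$

**Step 2: decomposition of an uncontrolled trajectory.** Under (U), let $y$ be the given trajectory, and let $\|\cdot\|_\circ$ be the norm of $L^2(-\infty,0)$. Under (M), let $y$ be a trajectory in the invariant set, and use the seminorm
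$$\|v\|_\circ^2=\limsup_{L\to\infty}\frac1L\int_{-L}^0\|v\|^2dt.$$
In both cases $0<\|y\|_\circ<\infty$. For $z=\Psi(y)$, define
$$\zeta=X^{-1}T^\top\mathcal Pz,\qquad w=z-T\zeta,\qquad r_w=r_\Psi(y,0)-E_1T\zeta.$$
Then $T^\top\mathcal Pw=0$, $y=\zeta+Cw$, and $\dot z=TF\zeta+Aw+r_w$. It follows that
$$X(\dot\zeta-F\zeta)=T^\top\mathcal P(Aw+r_w),\qquad \tfrac{d}{dt}\,w^\top\mathcal Pw=2w^\top\mathcal P(Aw+r_w).\tag{10}$$
By (4) and (5), $\|r_w\|\le c_0(\|Ww\|+2L_0\|\zeta\|)$. Young's inequality gives
$$\|r_w\|^2-c_1^2\|Ww\|^2\le-\frac\Delta2\|Ww\|^2+\frac{4c_0^2(c_1^2+c_0^2)}{\Delta}L_0^2\|\zeta\|^2.$$
Note that $c_0^2(c_1^2+c_0^2)/\Delta^2\le\sigma^{-2}$. With $\vartheta=\sqrt\epsilon/\sigma$, the definition of $\mathcal Q$ together with (9) and (10) yields
$$\tfrac{d}{dt}\,w^\top\mathcal Pw+\mathcal Q(w,r_w)+\|Cw\|_Q^2+\tfrac12\tau\Delta\|Ww\|^2\le K\vartheta^2\|\zeta\|^2.$$
Under (U), the first term has a nonnegative integral. Under (M), its time average is zero. Therefore
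$$\big\|\sqrt{\mathcal Q(w,r_w)}\big\|_\circ+\|Cw\|_\circ+\sqrt{\tau\Delta}\,\|Ww\|_\circ\le K\vartheta\|\zeta\|_\circ.\tag{11}$$

**Step 3: $\zeta$ nearly solves the linearization.** By (10) and $T^\top\mathcal Pw=0$, the bilinear form associated with $\mathcal Q$, evaluated on $(T\xi,E_1T\xi)$ and $(w,r_w)$, equals
$$\tau\big(\langle E_1T\xi,r_w\rangle-c_1^2\langle WT\xi,Ww\rangle\big)-\xi^\top X(\dot\zeta-F\zeta)-\xi^\top QCw.$$
Apply the Cauchy-Schwarz inequality for $\mathcal Q$, use (9), and maximize over unit vectors $\xi$. This gives
$$\|X(\dot\zeta-F\zeta)\|\le K\sqrt{\epsilon\,\mathcal Q(w,r_w)}+K\|Cw\|+\tau L_0(c_1^2+c_0^2)\|Ww\|+2\tau c_0^2L_0^2\|\zeta\|.$$
We have $(c_1^2+c_0^2)/\Delta\le1+1/\sigma$, $\ c_0^2/\Delta\le1/\sigma$, $\ \sqrt\epsilon\le\rho$ and $X\succeq P$. Combining these with (9) and (11),
$$\|\dot\zeta-F\zeta\|_\circ\le K(\rho\vartheta+\vartheta^2)\|\zeta\|_\circ.\tag{12}$$

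**Step 4: contradiction.** Suppose $\rho\vartheta$ is smaller than a sufficiently small constant. Then (11) gives $\frac12\|y\|_\circ\le\|\zeta\|_\circ\le2\|y\|_\circ$.

Under (U), fix a smooth $\varphi$ with compact support in $(-\infty,0)$ such that $\int\varphi^\top(\dot y-Fy)\,dt=1$. Then
$$1=\int\varphi^\top(\dot\zeta-F\zeta)\,dt-\int(\dot\varphi+F^\top\varphi)^\top Cw\,dt\le K\rho\vartheta.$$

Under (M), hyperbolicity provides a symmetric $Y$ with $F^\top Y+YF\succeq I$. Averaging $\frac{d}{dt}\zeta^\top Y\zeta$ gives $\|\zeta\|_\circ\le K\|\dot\zeta-F\zeta\|_\circ$, so (12) again yields $1\le K\rho\vartheta$.

In both cases $\rho\vartheta$ is bounded below by a positive constant, which is (7). For an exact model, let $\sigma\to\infty$. ∎

**Remark 1 (Why accuracy does not help).** The right side of (7) does not involve $N$, $c_1$ or $c_2$. Making the residual small must therefore make the lifted system correspondingly sensitive to it. For a fixed $c_1$, improving the model increases $\sigma$, and the lower bound on $\rho(V)$ grows like $\sqrt\sigma$.

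## 4. Nonsmooth Value Function and Optimality Deviation

The multiplier $\tau$ in Section 3 effectively lets the error save its budget and spend it later. The errors in $\mathcal R$ cannot do this, so Theorem 1 does not apply to $V_{ro}$. We now show that the gap persists at an unstable equilibrium.

Define the *distortion* of a model by
$$\kappa=\sup_{x\in\mathbb X\setminus\{0\}}\frac{\|W\Psi(x)\|}{L_0\|x\|}.\tag{13}$$

**Theorem 2.** *Suppose (U) holds. There is $\gamma>0$, depending only on the plant, $Q$, $R$ and the trajectory $y$, such that every lifted model with margin $\sigma$ satisfies*
$$(\rho_{ro}-1)\,\big(\rho_{ro}+\log(1+1/\eta)\big)^2\ \ge\ \gamma\eta^2,\qquad \eta=\sigma/\kappa.\tag{14}$$
*The supremum in (13) may be restricted to the trajectory $y$.*

**Remark 2 (Standard dictionaries).** If $W=C$, then $\kappa=1$ for every dictionary. If $W=I$, then $\kappa\le1$ for the state augmented by any weighted Fourier pairs $a_j(\cos\omega_j^\top x-1,\ \sin\omega_j^\top x)$. For monomials of any degree, $\kappa\le2/\sqrt3$ when $\|y\|\le1/2$. Any cost bound valid for all errors in $\mathcal R$ dominates $V_{ro}$, so it inherits the gap in (14).

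Let $\delta=c_1-c_0=\sigma c_0$. For a unit vector $v\in\mathbb R^N$ and $t_1\in[0,\infty]$, the *play* $(v,t_1)$ is the error
$$r=E_1z+E_2u+\delta\|Wz\|\,v\,\mathbf 1_{\{t<t_1\}}.$$
It belongs to $\mathcal R$ by (5). Define
$$H=C\tilde A-FC,\qquad S(s)=(sI-F)C(sI-\tilde A)^{-1}=C+H(sI-\tilde A)^{-1},$$
and note that $He^{\tilde At}T=0$.

**Lemma 2.** *Let $\rho_{ro}<\bar\rho<\infty$. Fix a unit vector $\xi_0$ and countably many plays. For each play there is a solution $(z,u)$ of*
$$\dot z=\tilde Az+TGu+\delta\|Wz\|\,v\,\mathbf 1_{\{t<t_1\}},\qquad z(0)=T\xi_0,\tag{15}$$
*with cost at most $\bar\rho J_0$, where $J_0=\frac12\xi_0^\top P\xi_0$. The solutions for $(v,t_1)$ and $(v,\infty)$ agree on $[0,t_1]$.*

See Appendix A for the proof.

**Lemma 3.** *Suppose (U) holds and $S$ has no pole in $\operatorname{Re}s>0$. Then some $s$ with $\operatorname{Re}s=\lambda/2$ satisfies*
$$\delta L_0\|S(s)\|\ge\nu\eta|s|^2,$$
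*where $\nu>0$ depends only on $f$, $y$ and $\lambda$.*

See Appendix B for the proof.

*Proof of Theorem 2.* We may assume $\rho_{ro}<\infty$. Fix $\bar\rho>\rho_{ro}$ with $\bar\rho\ge1$. For a solution of (15), write $\xi=Cz$ and $b=\|Wz\|$. Let $(\xi^*,u^*)$ be the optimal pair of the linearized plant from $\xi_0$, and put
$$D=\|\xi-\xi^*\|_2+\|u-u^*\|_2\le K\sqrt{\bar\rho}.$$

**Step 1: $S$ has no unstable pole.** For $t_1<\infty$, transforming (15) gives
$$(sI-F)(\hat\xi-\hat\xi^*)-G(\hat u-\hat u^*)=\delta S(s)v\int_0^{t_1}e^{-st}b\,dt.\tag{16}$$
This holds for large $\operatorname{Re}s$, and then on $\operatorname{Re}s>0$ by analytic continuation. The left side is holomorphic there.

Suppose $S$ had a pole $s$ in this half-plane. Choose $v$ to select a column with that pole, and take $t_1=1/(3|s|)$. The integral is nonzero, because $b\ge0$, $b(0)>0$ and $\operatorname{Re}e^{-st}\ge1/2$ on $[0,t_1]$. This is a contradiction.

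Thus $He^{\tilde At}$ grows subexponentially, and we may define
$$\Gamma=PC+\int_0^\infty e^{F_c^\top t}PHe^{\tilde At}\,dt.$$
We now choose $\xi_0$ to bisect suitably signed top right singular vectors of $WT$ and $\Gamma^\top$. Then
$$\|WT\xi_0\|\ge L_0/\sqrt2,\qquad \|\Gamma^\top\xi_0\|\ge\|\Gamma\|/\sqrt2.$$

**Step 2: upper bounds on the available error.** Fix $s$ from Lemma 3. Take a unit vector $\alpha$ with $\|\alpha^*S(s)\|=\|S(s)\|$, and let $p^\top$ be the larger of the real and imaginary parts of $\alpha^*S(s)$.

Call a unit vector $v$ *effective* if $|p^\top v|\ge\|p\|/\sqrt2$. Such a vector satisfies $\|S(s)v\|\ge\|S(s)\|/2$. By bisection, every real vector $a$ admits an effective $v$ with $a^\top v\ge\|a\|/\sqrt2$; we say that $v$ is *aligned* with $a$.

For effective $v$, Lemma 3 and (16) give
$$\eta|s|\,\Big|\int_0^{t_1}e^{-st}b\,dt\Big|\le KL_0D.\tag{17}$$
Set $\tau=\tau_0/|s|$, where the constant $\tau_0\le1/3$ is small enough that $\|e^{F_ct}-I\|\le1/2$ for $0\le t\le2\tau_0/\lambda$. For the play $(v,\infty)$, define
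$$m_j=\frac1{\tau L_0}\int_{j\tau}^{(j+1)\tau}b\,dt.$$
As in Step 1, the integral of $e^{-st}b$ over this interval has modulus at least $\frac12e^{-j}\tau L_0m_j$. Apply (17) with $t_1=j\tau$ and $t_1=(j+1)\tau$, and use the agreement in Lemma 2. We obtain
$$\eta m_j\le K\sqrt{\bar\rho}\,e^j,\qquad \eta m_0\le KD_{v,\tau},\tag{18}$$
where $D_{v,\tau}$ is the value of $D$ for the play $(v,\tau)$.

**Step 3: the controller cannot remove the available error.** Choose
$$\ell=K_1\big(\bar\rho+\log(1+1/\eta)\big),$$
with $K_1$ a sufficiently large constant. Increase $\ell$ slightly if needed, so that $\mu=\ell/\tau$ is not an eigenvalue of $\tilde A$. Put
$$q=\frac{WT\xi_0}{\|WT\xi_0\|},\qquad \pi^\top=q^\top W(\mu I-\tilde A)^{-1}.$$
Let $v_1$ be aligned with $\Gamma^\top\xi_0$ and let $v_2$ be aligned with $\pi$. Apply Lemma 2 to these two directions, with $t_1\in\{0,\tau,2\tau,\dots,\infty\}$.

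For either play $(v,\infty)$, (18) shows that $\hat b$ converges to the right of $1/\tau$. Transforming (15) and continuing analytically gives
$$q^\top\widehat{Wz}(\mu)=q^\top WT(\mu I-F)^{-1}\big(\xi_0+G\hat u(\mu)\big)+\delta\,\pi^\top v\,\hat b(\mu).$$
The left side is at most $\hat b(\mu)$. Since $\|\hat u(\mu)\|\le K\sqrt{\bar\rho/\mu}$ and $\mu\ge\ell\lambda/2$, a large $K_1$ ensures
$$\big\|\mu(\mu I-F)^{-1}(\xi_0+G\hat u(\mu))-\xi_0\big\|\le1/5.$$
Hence
$$(1-\delta\pi^\top v)\,\hat b(\mu)\ge L_0/(2\mu).$$
Taking $v=v_2$ shows that $\delta\|\pi\|<\sqrt2$. Taking $v=v_1$ then gives $\hat b(\mu)\ge L_0/(5\mu)$, so
$$\sum_{j\ge0}e^{-j\ell}m_j\ge\frac1{5\ell}.$$
By (18), the terms with $j\ge1$ sum to at most $K\sqrt{\bar\rho}\,e^{-\ell}/\eta$. This is at most $1/(10\ell)$ for large $K_1$. Therefore $m_0\ge1/(10\ell)$, and
$$D_{v_1,\tau}\ge\eta/(K\ell).\tag{19}$$

**Step 4: the deviation increases the cost.** Consider the play $(v_1,\tau)$, and put $\tilde r=\delta bv_1\mathbf 1_{\{t<\tau\}}$. Then
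$$d:=\dot\xi-F\xi-Gu=C\tilde r+\int_0^tHe^{\tilde A(t-t')}\tilde r(t')\,dt'.$$
Expanding the cost around $(\xi^*,u^*)$ with the costate $P\xi^*$ gives
$$J=J_0+\int_0^\infty(P\xi^*)^\top d\,dt+\int_0^\infty l(\xi-\xi^*,u-u^*)\,dt.$$
By Fubini's theorem, the middle term equals $\delta\int_0^\tau b\,\xi^{*\top}\Gamma v_1\,dt$. It is nonnegative, because $\xi_0^\top\Gamma v_1\ge\|\Gamma\|/2$ and $\|\xi^*(t)-\xi_0\|\le1/2$ on $[0,\tau]$.

Since $J\le\bar\rho J_0$, (19) gives $\bar\rho-1\ge\eta^2/(K\ell^2)$. This rules out $\bar\rho=1$, and letting $\bar\rho\downarrow\rho_{ro}$ proves (14). ∎

## 5. Removing the Optimality Deviation

Conditions (U) and (M) are properties of the vector field being lifted, and a preliminary feedback can remove both.

### 5.1 Stabilization before lifting

Write $u=k_0(x)+v$ and $f_0=f+gk_0$. We lift the system $\dot x=f_0(x)+g(x)v$, with a dictionary that also satisfies $C_0\Psi=k_0$ for some matrix $C_0$. The lifted running cost is $l(Cz,C_0z+v)$, so the original objective and $V^*$ are unchanged. The choice $k_0=0$, $C_0=0$ is the design of Section 2.

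**Theorem 3.** *Let $k_0$ be smooth with $k_0(0)=0$. Suppose $Df_0(0)$ is Hurwitz, and $\mathbb X$ is forward invariant for $f_0$ and attracted to the origin. There are constants $K,\bar c>0$, which may also depend on $k_0$, with the following property. For either choice of $W$, every $\sigma>0$ and all $c_1,c_2\in(0,\bar c]$, there is a lifted model with these coefficients, margin $\sigma$ and $\kappa\le K$ such that:*

*(a) $V_{ro}(\Psi(x))\le\big(1+K(c_1+c_2)\big)V^*(x)$ for all $x\in\mathbb X$.*

*(b) If $k_0=0$, the model has a quadratic certificate with $\rho(V)\le1+K(c_1+c_2)$.*

The proof needs accurate models whose stability constants do not depend on their dimension.

**Lemma 4.** *Under the hypotheses of Theorem 3, there are $K,\beta>0$ such that every $\varepsilon>0$ admits a dictionary and matrices with $B_0=TG$ and*
$$z^\top Az\le-\beta\|z\|^2,\qquad |z^\top B_iz|\le K\|z\|^2\quad(i\ge1),\qquad \|C\|+\|C_0\|+\|CA\|\le K,$$
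$$\|\Psi(x)\|\le K\|x\|,\qquad \|r_\Psi(x,v)\|\le\varepsilon(\|x\|+\|v\|)\qquad(x\in\mathbb X).$$

See Appendix C for the proof.

*Proof of Theorem 3.* Lemma 4 gives $\|x\|\le K\|W\Psi(x)\|$ and $L_0\ge1/K$. Hence $\kappa\le K$, and a small $\varepsilon$ provides the margin. Put $c=c_1+c_2$.

(a) The input $v=0$ shows that $V^*(x)\le K\|x\|^2$ on $\mathbb X$. Take any admissible trajectory $(x(\cdot),u(\cdot))$ from $x$ with cost $J\le2V^*(x)$. Then $v=u-k_0(x)$ satisfies $\|v\|_2\le K\sqrt J\le K$.

Apply this $v$ in open loop to the lifted system. For every $r\in\mathcal R$, the difference $w=z-\Psi(x(t))$ starts at zero and satisfies
$$\tfrac{d}{dt}\|w\|\le\big(-\beta+Kc+K\|v\|\big)\|w\|+Kc\big(\|x\|+\|v\|\big).$$
Bound $K\|v\|$ by $\beta/4+K^2\|v\|^2/\beta$, and take $\bar c$ small. Gronwall's inequality and Young's convolution inequality give $\|w\|_2\le Kc\sqrt J$. The lifted cost is therefore at most $(1+Kc)J$. Taking the infimum over trajectories proves (a).

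(b) Write $z=T\zeta+w$ with $w$ orthogonal to the range of $T$. Put $\xi=Cz$ and $u=-R^{-1}G^\top P\xi$. Both $\|r\|$ and $\|(AT-TF)\zeta\|$ are at most $Kc(\|\xi\|+\|w\|)$. Up to cubic terms,
$$\tfrac{d}{dt}\tfrac12\xi^\top P\xi\le-l(\xi,u)+K\|\xi\|\big(\|w\|+c\|\xi\|\big),$$
$$\tfrac{d}{dt}\tfrac12\|w\|^2\le-\beta\|w\|^2+Kc\|w\|\big(\|\xi\|+\|w\|\big).$$
Take
$$V=\tfrac12(1+K_1c)\,\xi^\top P\xi+\tfrac1{2c}\|w\|^2.$$
For a large constant $K_1$ and small $\bar c$, the resulting quadratic bound on $\dot V+l$ is negative definite. Thus (6) holds near zero, and $\rho(V)=1+K_1c$. ∎

### 5.2 Multistable plants

Under (M), smooth certificates have a gap. The exact min-max value need not have one. The construction below combines delay coordinates [18] with output zeroing [19]. One observable dominates the lifted norm, and the controller keeps that observable small.

**Theorem 4.** *Suppose $F$ is Hurwitz, $G\ne0$, and $\mathbb X$ is forward invariant for the drift. For all $\sigma,\varepsilon>0$ there is a lifted model with $W=I$, margin $\sigma$, distortion $\kappa\le K$ and $\rho_{ro}\le1+\varepsilon$.*

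*Proof.* **Step 1: the model.** Relabel the inputs so that the first column $G_1$ of $G$ is nonzero. Let $F^\top Y+YF=-I$, and put $\omega=G_1^\top Y$, so that $\omega G_1>0$.

Take a closed ball $\mathbb B\subset\mathbb X$ around the origin that lies in its basin. Choose a smooth $\chi$ vanishing near the origin such that $\phi(x)=\omega x+\chi(x)\ge1$ on $\mathbb X\setminus\mathbb B$. Define
$$h=(h',h'')=(f-Fx,\ \mathcal L_f\chi+\chi)=O(\|x\|^2).$$

We will fix parameters $\Lambda\ge1$, $L$, $\tau=L/N_0$ with $N_0$ an integer, $\theta$ and $\beta$, in this order. Let $\Phi_t$ be the flow of $f$, and let $a(t)=\min\{1,2-2t/L\}$. Set
$$w_j=a(j\tau)\,h\circ\Phi_{j\tau}\quad(0\le j\le N_0),\qquad |w|^2=\tau\sum_{j<N_0}\|w_j\|^2,$$
so that $w_0=h$ and $w_{N_0}=0$. The dictionary is $\Psi=(\Psi^0,\psi)$, where
$$\Psi^0=\big(x,\ \Lambda\phi,\ \theta\sqrt\tau\,(w_j)_{j<N_0}\big),\qquad \psi=\beta\big(\mathcal L_{g_i}\Psi^0-\mathcal L_{g_i}\Psi^0(0)\big)_{i\le m}.$$

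We use the same letters for the lifted coordinates, with $\xi$ in place of $x$ and $\chi=\phi-\omega\xi$. The linear part of the model is
$$\dot\xi=F\xi+Gu+w_0',\qquad \dot\chi=-\chi+w_0'',\qquad \dot w_j=\frac{w_{j+1}-w_j}{\tau},\qquad \dot\psi=-\psi.\tag{20}$$
The matrices $B_i$ read the coordinates $\psi$, so that the input terms of $\Psi^0$ are exact.

The equations for $\xi$ and $\chi$ have no residual, and that for $\psi$ has residual $O(\beta)(\|x\|+\|u\|)$. The residual of the $w$ block has two parts.

- The difference quotient contributes $O(\tau)\|x\|$ for fixed $L$.
- The variation of $a$ contributes at most $KL^{-1/2}\sup_{t\ge L/2}\|\Phi_tx\|$. Outside $\mathbb B$, this supremum is at most $K\phi(x)$. Inside $\mathbb B$, it is at most $\|x\|/\Lambda$ when $L$ is large.

Consequently, for small $\tau$ and $\beta$, the model has margin $\sigma$ with
$$c_1=M\theta L^{-1/2}/\Lambda,\qquad M=K(1+\sigma),\qquad c_2=\theta^2.$$
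For small $\theta$ and $\beta$ we have $\|\Psi(x)\|\le K\Lambda\|x\|$. Since $L_0\ge\Lambda\|\omega\|$, it follows that $\kappa\le K$.

**Step 2: the controller.** Let $(\xi^*,u^*)$ be the optimal pair of the linearized plant from $x$. Put $\Delta=\xi-\xi^*$ and $o=\omega\Delta+\chi$, so that $\phi=\omega\xi^*+o$.

Apply $u=u^*+(v,0,\dots,0)^\top$. Here $v$ is the linear function of $(\Delta,\chi,w_0)$ that makes $\dot o=-o$ in (20); it exists because $\omega G_1>0$.

The resulting $(\Delta,\chi)$ subsystem is Hurwitz. Indeed, when $w_0=0$ both $\chi$ and $o$ decay, and on the subspace $\chi=o=0$ we have $\frac{d}{dt}\Delta^\top Y\Delta=-\|\Delta\|^2$. From zero initial data it therefore satisfies
$$\|\Delta\|_2+\|v\|_2\le K_0\|w_0\|_2,$$
with $K_0$ independent of all parameters. Fix $\Lambda=1+2K_0M$.

If the $w$ block is forced by $p=(p_j)$ from zero initial data, then
$$\|w_0\|_2\le\big\||p|\big\|_1,\qquad \|w_0\|_2\le\sqrt L\,\big\||p|\big\|_2.\tag{21}$$
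The first bound follows from $\frac{d}{dt}|w|^2\le-\|w_0\|^2+2|w||p|$. The second follows from $\hat w_0=\tau\sum_j(1+\tau s)^{-j-1}\hat p_j$.

**Step 3: the cost.** Let $K'$ denote constants that may depend on $\sigma,L,\tau$, but not on $\theta,\beta$. The state $\mathbf s=(\Delta,\chi,w,\psi/\sqrt\theta)$ obeys a Hurwitz linear system that does not depend on $\theta,\beta$.

By (3), its forcing splits into two terms. The first, $p$, acts on the $w$ block and satisfies
$$|p|\le KML^{-1/2}\|\xi^*\|+ML^{-1/2}\big(|o|+\|\Delta\|/\Lambda\big).$$
The second, $d$, collects the remaining errors and the bilinear terms. As long as $\|\mathbf s\|+\|\xi^*\|$ stays below a model-dependent threshold,
$$\|d\|\le K'\sqrt\theta\,\big(\|\mathbf s\|+\|\xi^*\|\big).\tag{22}$$
For small $\beta$ and small $x$, we also have $\|\mathbf s(0)\|\le\sqrt\theta\|x\|$.

Work on any finite interval on which the threshold is respected, and put $\Xi=\|d\|_2+\|\mathbf s(0)\|$. Since $p$ does not affect $o$, we have $\|o\|_2\le K'\Xi$. Split $p$ according to its two bounds, and apply the corresponding estimates in (21). This gives
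$$\|w_0\|_2\le KML^{-1/2}\|x\|+\frac M\Lambda\|\Delta\|_2+K'\Xi.$$
By the choice of $\Lambda$,
$$\|\Delta\|_2+\|v\|_2\le KML^{-1/2}\|x\|+K'\Xi,\qquad \|\mathbf s\|_2+\|\mathbf s\|_\infty\le K'(\|x\|+\Xi).$$
For small $\theta$, (22) then gives $\Xi\le K'\sqrt\theta\|x\|$. Hence the threshold is never reached when $x$ is small, and these estimates hold on $[0,\infty)$. By (2),
$$\rho_{ro}\le\big(1+KML^{-1/2}+K'\sqrt\theta\big)^2.$$
Taking $L$ large and then $\theta$ small completes the proof. ∎

### 5.3 Classification

**Corollary 1.** *Let $F$ be hyperbolic and let $\mathbb X$ be forward invariant for the drift. Fix $\sigma>0$, and consider lifted models of (1) with margin $\sigma$ and no preliminary feedback.*

*(a) The infimum of $\rho(V)$ over all such models and their smooth certificates equals one if and only if $F$ is Hurwitz and the origin attracts all of $\mathbb X$.*

*(b) Suppose $G\ne0$ and $W=I$. There is a sequence of such models with bounded distortion and $\rho_{ro}\to1$ if and only if $F$ is Hurwitz.*

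*Proof.* Step 1 of Theorem 1 shows that $\rho(V)\ge1$ always. Lemma 2 with $t_1=0$ shows the same for $\rho_{ro}$. Part (a) now follows from Lemma 1 and Theorems 1 and 3. Part (b) follows from Lemma 1 and Theorems 2 and 4. ∎

## 6. Examples

**Inverted pendulum.** Let $\dot x_1=x_2$ and $\dot x_2=\sin x_1+u$. Condition (U) holds on every neighborhood of the origin, so Theorems 1 and 2 apply however small the state space is. With $k_0=-\sin x_1-x_1-x_2$, Theorem 3 applies on every invariant ellipse of the resulting linear drift. The order in which stabilization and lifting are performed thus decides whether the guaranteed cost can converge.

**Duffing oscillator.** Let $\dot x_1=x_2$ and $\dot x_2=-x_2-x_1(x_1-1)(x_1-2)+u$, on
$$\mathbb X=\{x_2^2/2+x_1^2(x_1-2)^2/4\le1\}.$$
The origin is stable, and $\mathbb X$ is forward invariant and contains two other equilibria. For large $\sigma$, Theorem 4 gives models with $\rho_{ro}$ close to one, while every smooth certificate of those same models has $\rho(V)\ge(\gamma\sigma^2)^{1/4}$. Requiring a $C^2$ solution of the HJI inequality can therefore lose an arbitrarily large factor.

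**The benchmark of [4].** Let
$$\dot x_1=-x_1+x_2,\qquad \dot x_2=-\tfrac12(x_1+x_2)+\tfrac12x_1^2x_2+x_1u.$$
Here $F$ is Hurwitz and $G=0$, and the drift has further equilibria $\pm\bar x$ with $\bar x=(\sqrt2,\sqrt2)$. Theorem 3 applies on forward-invariant compact neighborhoods in the basin of the origin. If the error bound is valid at $\bar x$, however, no dictionary admits a smooth certificate. Indeed, substituting $z=\Psi(\bar x)$ and $r=-Az$ into (8) gives $\|\bar x\|_Q^2\le0$.

**The margin cannot be dropped.** Let $\dot x=x-x^3+u$ on $[-1,1]$, with $Q=R=1$. Take $\Psi=x$, $A=1/2$, $B(z)=1$, $c_1=(1+\sigma)/2$ and $c_2=0$. The worst-case drift is $(1+\sigma/2)z$, and the best quadratic certificate has
$$\rho(V)=1+\frac{\sigma}{2\sqrt2}+O(\sigma^2).$$
The local gap vanishes at $\sigma=0$, where the worst-case error coincides with the true linearization.

## 7. Conclusions

For a hyperbolic equilibrium, a compact forward-invariant state space and a fixed safety margin, the drift decides whether lifted robust control can be asymptotically optimal near the equilibrium. Smooth certificates require stability on the whole state space. The exact min-max value requires only local stability, under the distortion and input conditions of Corollary 1. Stabilizing before lifting removes both obstructions.

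Three questions remain open: the sharp dependence of the gap on $\sigma$, whether distortion can be removed from Theorem 2 when $W=I$, and how much data is needed to learn the models of Section 5.

## References

[1] D. Goswami and D. A. Paley. Bilinearization, reachability, and optimal control of control-affine nonlinear systems: A Koopman spectral approach. *IEEE Trans. Automat. Control*, 67, 2022.

[2] R. Strässer, M. Schaller, K. Worthmann, J. Berberich, and F. Allgöwer. Koopman-based feedback design with stability guarantees. *IEEE Trans. Automat. Control*, 70, 2025.

[3] R. Strässer, M. Schaller, J. Berberich, K. Worthmann, and F. Allgöwer. Kernel-based error bounds of bilinear Koopman surrogate models for nonlinear data-driven control. arXiv:2503.13407.

[4] Y. Lin, B. Wu, N. Bai, Y. Ren, Z. Li, and Z. Duan. Optimality robustness in Koopman-based control. arXiv:2604.05633.

[5] Y. Lin et al. Optimality deviation using the Koopman operator. arXiv:2512.10270.

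[6] Y. Lin, Z. Duan, T. Li, N. Bai, and Z. Sun. Characterizing robustness in nonlinear optimal control: From stability to optimality. arXiv:2607.07570.

[7] Y. Sattar, Y. Jedra, R. Strässer, F. Allgöwer, M. Fazel, and S. Dean. Learning and control beyond linearity: Towards a non-asymptotic theory for bilinear systems. arXiv:2609.22338.

[8] S. L. Brunton, B. W. Brunton, J. L. Proctor, and J. N. Kutz. Koopman invariant subspaces and finite linear representations of nonlinear dynamical systems for control. *PLoS ONE*, 11, 2016.

[9] X. Shang, M. Haseli, J. Cortés, and Y. Zheng. On the existence of Koopman linear embeddings for controlled nonlinear systems. arXiv:2602.14537.

[10] Z. Liu, N. Ozay, and E. D. Sontag. Properties of immersions for systems with multiple limit sets with implications to learning Koopman embeddings. *Automatica*, 2025.

[11] S. L. N. A. Hanna, N. Hoischen, S. Hirche, and A. Lederer. On the existence of quadratic control Lyapunov functions for Koopman-operator based bilinear systems. arXiv:2604.09267.

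[12] M. Schaller, K. Worthmann, F. Philipp, S. Peitz, and F. Nüske. Towards reliable data-based optimal and predictive control using extended DMD. arXiv:2202.09084.

[13] G. Chen and G. Zhu. Data-driven optimal control via Koopman operators and Hamilton-Jacobi-Bellman equations. arXiv:2608.11808.

[14] W. Tang. Koopman–Lyapunov and Koopman–Riccati controller synthesis. arXiv:2610.41141.

[15] D. L. Lukes. Optimal regulation of nonlinear dynamical systems. *SIAM J. Control*, 7, 1969.

[16] R. J. Elliott and N. J. Kalton. *The Existence of Value in Differential Games*. Mem. Amer. Math. Soc. 126, 1972.

[17] I. Pólik and T. Terlaky. A survey of the S-lemma. *SIAM Review*, 49, 2007.

[18] H. Arbabi and I. Mezić. Ergodic theory, dynamic mode decomposition, and computation of spectral properties of the Koopman operator. *SIAM J. Appl. Dyn. Syst.*, 16, 2017.

[19] A. Isidori. *Nonlinear Control Systems*. Springer, 3rd edition, 1995.

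[20] F. Köhne, F. M. Philipp, M. Schaller, A. Schiela, and K. Worthmann. $L^\infty$-error bounds for approximations of the Koopman operator by kernel extended dynamic mode decomposition. *SIAM J. Appl. Dyn. Syst.*, 24, 2025.

## Appendix A. Proof of Lemma 2

Let $\epsilon_j\downarrow0$. By (2), for large $j$ there is a causal controller whose cost from $\Psi(\epsilon_j\xi_0)$ is at most $\bar\rho\epsilon_j^2J_0$ for every error.

For a given play, divide the resulting state and input by $\epsilon_j$. The scaled inputs are bounded in $L^2$, and the scaled initial states converge to $T\xi_0$. The scaled states satisfy the differential equation in (15) with the additional term $\epsilon_j\sum_iu_iB_iz$.

By Gronwall's inequality, the scaled states are bounded and equicontinuous on compact intervals. A diagonal subsequence therefore converges for all the plays, locally uniformly in $z$ and weakly in $u$. The additional term vanishes in the limit, and the cost bound follows from weak lower semicontinuity. Agreement on $[0,t_1]$ holds for each $j$ by causality, and passes to the limit. ∎

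## Appendix B. Proof of Lemma 3

Along $y$, the lifted state $z=\Psi(y)$ satisfies $\dot z=\tilde Az+\tilde r$, where
$$\|\tilde r\|\le2c_0\|Wz\|\le2c_0\kappa L_0\|y\|.$$
The nonlinear part of the drift is $\mathsf n:=f(y)-Fy=Hz+C\tilde r$.

Apply variation of constants from time $t_0$, and let $t_0\to-\infty$. The initial term vanishes, because $He^{\tilde At}$ grows subexponentially while $z(t_0)=O(e^{\lambda t_0})$. Hence
$$\mathsf n(t)=C\tilde r(t)+\int_{-\infty}^tHe^{\tilde A(t-t')}\tilde r(t')\,dt'.$$
Let $\mathsf n_2$ be the twice iterated integral of $\mathsf n$ from $-\infty$. It is not identically zero, by (U). With $a=\lambda/2$, causality and Plancherel's theorem give
$$\|e^{-at}\mathsf n_2\|_{L^2(-\infty,0)}\le2c_0\kappa L_0\,\sup_{\operatorname{Re}s=a}\frac{\|S(s)\|}{|s|^2}\ \|e^{-at}y\|_{L^2(-\infty,0)}.$$
Since $\delta=\sigma c_0$, the claim follows with
$$\nu=\frac{\|e^{-at}\mathsf n_2\|_{L^2(-\infty,0)}}{3\,\|e^{-at}y\|_{L^2(-\infty,0)}}.\qquad∎$$

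## Appendix C. Proof of Lemma 4

As in kernel EDMD [20], we work in a Sobolev space preserved by the Koopman operators. The inner product is chosen to make the drift dissipative.

**Coordinates.** After a linear change of variables, $f_0$ becomes a field $\bar f$ with $D\bar f+D\bar f^\top\preceq-2\mu I$ on a closed ball $\mathbb B$ around the origin, for some $\mu>0$. The flow of $f_0$ at a sufficiently large time, followed by this linear change, is a diffeomorphism $\Theta$ from a neighborhood of $\mathbb X$ into the interior of $\mathbb B$. It fixes the origin and carries $f_0$ to $\bar f$.

Transport the fields $g_i$ and the function $(x,k_0(x))$ by $\Theta$, and multiply them by a cutoff equal to one near $\Theta(\mathbb X)$. This gives smooth $\bar g_i$ and $h$, compactly supported in the interior of $\mathbb B$.

**The space.** Fix an integer $k>n/2+3$ with $k\mu\ge\sup_{\mathbb B}|\operatorname{div}\bar f|$. Let
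$$\mathcal H=\{\varphi\in H^k(\mathbb B):\varphi(0)=0\},$$
which embeds compactly in $C^3(\mathbb B)$. Let $\mathcal K^t$ be composition with the flow of $\bar f$.

For smooth $\varphi$, differentiate $\mathcal L_{\bar f}\varphi$ a total of $k$ times, and integrate the transport term by parts. The boundary term is nonpositive, and the $k$ terms containing $D\bar f$ contribute at most $-k\mu\|D^k\varphi\|_{L^2}^2$. Interpolating the lower derivatives gives
$$\langle D^k\mathcal L_{\bar f}\varphi,D^k\varphi\rangle_{L^2}\le-\tfrac{k\mu}4\|D^k\varphi\|_{L^2}^2+K_1\|\varphi\|_{L^2}^2.$$
Equip $\mathcal H$ with the Hilbert norm
$$\|\varphi\|_{\mathcal H}^2=\|D^k\varphi\|_{L^2}^2+2(K_1+1)\int_0^\infty\|\mathcal K^t\varphi\|_{L^2}^2\,dt.$$
The integral is at most $K\|\varphi\|_{C^1}^2$, and it is positive on nonzero polynomials. By the usual compactness argument, this norm is equivalent to the $H^k$ norm.

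Along $\mathcal K^t$, the integral has derivative $-\|\varphi\|_{L^2}^2$. Hence $\langle\mathcal L_{\bar f}\varphi,\varphi\rangle_{\mathcal H}\le-2\beta\|\varphi\|_{\mathcal H}^2$ for some $\beta>0$. By density, $\|\mathcal K^t\|\le e^{-2\beta t}$.

Let $\mathcal U_i^t$ be composition with the flow of $\bar g_i$, followed by subtraction of the value at the origin. This is a group on $\mathcal H$, with generator $\mathcal B_i\varphi=\mathcal L_{\bar g_i}\varphi-\mathcal L_{\bar g_i}\varphi(0)$. The same integration by parts, now without a boundary term, gives $|\langle\mathcal B_i\varphi,\varphi\rangle_{\mathcal H}|\le K\|\varphi\|_{\mathcal H}^2$. Thus $\|\mathcal U_i^t\|\le e^{K|t|}$.

**Bounded generators.** For small $\tau>0$, define
$$\mathcal A_\tau=\frac{\mathcal K^\tau-I}{\tau},\qquad \mathcal B_{i,\tau}=\frac{\mathcal U_i^\tau-\mathcal U_i^{-\tau}}{2\tau}.$$
Then $\langle\mathcal A_\tau\varphi,\varphi\rangle_{\mathcal H}\le-\beta\|\varphi\|_{\mathcal H}^2$. Also,
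$$2\tau\langle\mathcal B_{i,\tau}\varphi,\varphi\rangle_{\mathcal H}=\big\langle\big((\mathcal U_i^\tau)^*\mathcal U_i^\tau-I\big)\varphi,\ \mathcal U_i^{-\tau}\varphi\big\rangle_{\mathcal H},$$
so $|\langle\mathcal B_{i,\tau}\varphi,\varphi\rangle_{\mathcal H}|\le K\|\varphi\|_{\mathcal H}^2$. By Taylor's theorem, $\mathcal A_\tau$ and $\mathcal B_{i,\tau}$ differ from $\mathcal L_{\bar f}$ and $\mathcal B_i$ by at most $K\tau$ as maps $\mathcal H\to C^1$.

**The dictionary.** Let $\psi_1,\dots,\psi_N$ be an orthonormal basis for the span of the components of $h$ and the polynomials of degree at most $d$ that vanish at zero. Let $\Pi$ be the orthogonal projection onto this span. Density and the compact embedding give
$$\pi_d:=\|I-\Pi\|_{\mathcal H\to C^1}\to0\qquad(d\to\infty).$$
Set $\Psi=(\psi_j\circ\Theta)_j$ and $B_0=TG$, and define
$$A_{jl}=\langle\mathcal A_\tau\psi_j,\psi_l\rangle_{\mathcal H},\qquad (B_i)_{jl}=\langle\mathcal B_{i,\tau}\psi_j,\psi_l\rangle_{\mathcal H}.$$
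The rows of $C$ and $C_0$ are the coefficients of the components of $h$.

The bounds on $A$, $B_i$, $C$ and $C_0$ follow directly. The bound on $CA$ follows from $\|\mathcal A_\tau h_j\|_{\mathcal H}\le\|\mathcal L_{\bar f}h_j\|_{\mathcal H}$. The bound on $\Psi$ follows from the embedding in $C^1$.

Finally, for a unit vector $a$ and $\varphi=\sum_ja_j\psi_j$,
$$a^\top r_\Psi(x,v)=\big(\mathcal L_{\bar f}\varphi-\Pi\mathcal A_\tau\varphi\big)(\Theta x)+\sum_iv_i\big(\mathcal B_i\varphi-\Pi\mathcal B_{i,\tau}\varphi\big)(\Theta x).$$
Each function in parentheses vanishes at the origin and has $C^1$ norm at most $K(\tau+\pi_d/\tau)$. Choosing first $\tau$ and then $d$ gives the required residual bound. ∎
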